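\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\zb}{\overline{z}}

\title{Optimal Rates for Learning with Imputed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of learning a linear imputation rule jointly with a linear predictor. Rostamizadeh, Agarwal and Bartlett gave a convex relaxation of this problem with Rademacher complexity $O(\sqrt{d/T})$, for $T$ i.i.d.\ examples in dimension $d$. We give a tighter relaxation with complexity $O(\sqrt{\log(2s)/T})$, where $s\le d$ bounds the number of features missing from an example. An efficient online algorithm attains the same rate against an adversary. Both bounds are optimal up to a universal constant. We also prove the same rate for contractive imputation rules iterated any number of times, by an algorithm that is not known to be efficient. These rules include Gaussian conditional means and exact completion of low-rank data.
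\end{abstract}

\section{Introduction}

A predictor deployed on medical records or sensor readings must often work with whichever measurements happen to be present. The usual remedy is to estimate the absent values and predict from the completed vector. When the imputation rule is fitted together with the predictor, even a linear rule brings $d^2$ further parameters. It matters how much data these parameters consume.

Rostamizadeh, Agarwal and Bartlett~\cite{RAB} studied this question for an imputation matrix of Frobenius norm at most $\gamma$, instances of norm at most $R$ and labels bounded by $B$. They relaxed joint ridge regression with parameter $\lambda$ to a semidefinite program, called Imputed Ridge Regression (IRR). Their Theorem~2 bounds the Rademacher complexity of the resulting class $\cH$ by
\begin{equation}\label{eq:old}
\Rad_T(\cH)\le(1+\gamma)\bigl(1+\gamma\sqrt d\bigr)\frac{BR^2}{\lambda\sqrt T}.
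\end{equation}
Their bound for the unrelaxed class also grows as $\sqrt d$. Because the problem is not convex, they treated imputation only in the batch setting.

In this work we tighten the semidefinite program, and show that all of its outputs lie in a fixed class of complexity at most
\begin{equation}\label{eq:new}
\bigl(1+\gamma\sqrt{2\log 2s}\bigr)\,
\min\Bigl\{\frac{BR}{2\sqrt{\lambda T}},\ \sqrt{1+\gamma^2}\,\frac{BR^2}{\lambda\sqrt T}\Bigr\}.
\end{equation}
Here $s$ bounds the number of missing features per example, so $s=d$ is always allowed. The dependence of the sample size on the dimension thus falls from linear to at most logarithmic. No relaxation can have a smaller factor than $1+\gamma\sqrt{\log 2s}$, up to a constant, and $\cH$ itself really has complexity of order $\sqrt{d/T}$. We obtain the corresponding optimal regret in the adversarial online setting, in $O(sd)$ time per round. Finally, we extend the statistical guarantees of both settings from one pass of imputation to arbitrarily many. No result assumes that the features are missing at random.

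We know of no earlier improvement of~\eqref{eq:old}. Later bounds for predictors that adapt to the missing pattern grow polynomially or exponentially with $d$~\cite{LeMorvan,Ayme,BDP}. The closest work on iterated imputation is that of Hazan, Livni and Mansour~\cite{HLM}, who expand a low-rank completion in a Neumann series and obtain bounds quasi-polynomial in $d$. NeuMiss networks~\cite{NeuMiss} unroll a similar series. Our one-pass analysis reduces imputation to a group norm constraint, for which logarithmic bounds are well known~\cite{CMR,KST}. In particular, once the reduction is made, Theorem~\ref{thm:batch}(a) also follows up to constants from Maurer and Pontil~\cite{MP}. This reduction loses a factor $\gamma$ per pass, so iterated imputation needs another argument. Ours combines unbiased random surrogates, as used by Daniely and Granot~\cite{DG}, with PAC-Bayesian dropout~\cite{McA} and Gaussian smoothing of multilinear forms~\cite{Zhi,AA}. Related size-independent bounds exist for feedforward networks~\cite{GRS,FO}. They concern fixed activations in the batch setting, whereas our gates are chosen anew for each example, possibly by an adversary.

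Section~\ref{sec:setting} fixes the model. Section~\ref{sec:online} treats online learning and Section~\ref{sec:batch} batch learning. The proofs are in the appendix.

\section{The Setting}\label{sec:setting}

An instance is a pair $(x,z)\in\R^d\times\{0,1\}^d$, where $z_k=0$ marks feature $k$ as missing, in which case $x_k=0$. Write $\zb=\mathbf 1-z$ and $\Zb=\diag(\zb)$, so that $\Zb x=0$. We assume $\|x\|\le R$ and $z\in\cZ$, where $\cZ$ is a set of patterns with at most $s$ zeros each and $1\le s\le d$. The learner need not know $\cZ$. Unmarked norms are Euclidean or operator norms, and $\log$ is the natural logarithm.

A matrix $M\in\R^{d\times d}$ imputes by the recursion $\hat x^{0}=x$, $\hat x^{l+1}=x+\Zb M^\top\hat x^{l}$. After $L$ passes, a weight vector $w$ predicts
\[
h^L_{w,M}(x,z)=w^\top\hat x^L=\sum_{l=0}^L w^\top(\Zb M^\top)^l x .
\]
For $\Lambda,\gamma>0$ and $0<\rho<1$ we consider two classes:
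\begin{align*}
\cG&=\{h^1_{w,M}:\|w\|\le\Lambda,\ \|M\|_F\le\gamma\},\\
\cG_\rho&=\{h^L_{w,M}:1\le L\le\infty,\ \|w\|\le\Lambda,\ \|M\|_F\le\gamma,\ \|\Zb M^\top\|\le\rho\text{ for all }z\in\cZ\}.
\end{align*}
The first is the imputation class of~\cite{RAB}. In the second, the contraction condition makes the recursion converge.

\subsection{Online learning with imputed features}

In round $t$ the learner sees $(x_t,z_t)$, predicts $\hat y_t$ and then sees $y_t$. The sequence is arbitrary. The regret against a class $\cC$ is
\[
\mathrm{Reg}_T(\cC)=\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{h\in\cC}\sum_{t=1}^T\ell(h(x_t,z_t),y_t),
\]
where $\ell$ is convex and $G$-Lipschitz in its first argument. The squared loss with $|y|\le B$ is covered with $G=4B$: extend it by its tangents outside $[-B,B]$, and clip the predictions to that interval.

\subsection{Batch learning with imputed features}

Here the triples $(x_t,z_t,y_t)$ are i.i.d.\ and $|y_t|\le B$. We write $\cL(h)=\E(y-h(x,z))^2$ for the risk and $\widehat\cL(h)$ for its empirical version. With independent uniform signs $\sigma_t$, the Rademacher complexity is
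\[
\Rad_T(\cC)=\frac1T\,\E\sup_{h\in\cC}\Bigl|\sum_{t=1}^T\sigma_th(x_t,z_t)\Bigr|.
\]
All our classes are symmetric, so the absolute value may be dropped.

\section{Online Imputation-Based Algorithm}\label{sec:online}

We begin with a lower bound, which sets the target for both settings.

\begin{proposition}\label{prop:lower}
Let $d\ge2$, and let $\cZ$ contain all patterns with at most $s$ zeros. Suppose that either
\begin{enumerate}
\item[(i)] $\cC=\cG$ and $T\ge\log_2 2s$, or
\item[(ii)] $\cC=\cG_\rho$, $\rho\ge\frac12$, $\gamma^2\le\log 2s$ and $T\ge(\log_2 2s)^2$.
\end{enumerate}
Then there is a distribution under which both $T\,\Rad_T(\cC)$ and the expected absolute-loss regret of every learner are at least
\[
c\,\Lambda R\bigl(1+\gamma\sqrt{\log 2s}\bigr)\sqrt T,
\]
where $c>0$ is a universal constant.
\end{proposition}

\subsection{Imputation-Based Hypotheses}

We first describe a convex class containing $\cG$, and then two uses of $\cG_\rho$.

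\subsubsection{One pass of imputation}
Let $m_k$ be the $k$th column of $M$. Then $h^1_{w,M}(x,z)=w^\top x+\sum_k\zb_k(w_km_k)^\top x$, and Cauchy--Schwarz gives $\sum_k\|w_km_k\|\le\|w\|\|M\|_F$. Hence $\cG$ is contained in
\[
\cF_\Lambda=\Bigl\{(x,z)\mapsto w^\top x+\sum_{k=1}^d\zb_k\,u_k^\top x\ :\ \|w\|\le\Lambda,\ \sum_{k=1}^d\|u_k\|\le\Lambda\gamma\Bigr\}.
\]

\subsubsection{Gaussian conditional means}
Let $\Sigma$ be a covariance matrix with eigenvalues $\nu_1\ge\dots\ge\nu_d>0$, and put $M=I-\nu_d\Sigma^{-1}$. The limit $\hat x^\infty$ agrees with $x$ on the observed coordinates and satisfies $\Zb\Sigma^{-1}\hat x^\infty=0$. It is therefore the conditional mean under $N(0,\Sigma)$, for every pattern at once. Here $\|M\|=1-\nu_d/\nu_1$ and $\|M\|_F^2=\sum_i(1-\nu_d/\nu_i)^2$. For $r$ latent factors with isotropic noise, $\|M\|_F^2\le r$ in every dimension.

\subsubsection{Low-rank data}\label{sec:lowrank}
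As in~\cite{HLM}, suppose that the complete vectors $\tilde x_t$ lie in an unknown $r$-dimensional subspace $V$. Suppose also that $\|z\circ v\|\ge\mu\|v\|$ for all $v\in V$ and $z\in\cZ$, where $\mu>0$ and $\circ$ is the entrywise product. Let $M$ be the orthogonal projection onto $V$. Then $\|M\|_F^2=r$ and $\|\Zb M\|\le\sqrt{1-\mu^2}\le1-\mu^2/2$. Since $\tilde x_t=x_t+\Zb_tM\tilde x_t$, we have $h^\infty_{w,M}(x_t,z_t)=w^\top\tilde x_t$. Competing with $\cG_\rho$ thus includes competing with linear predictors that see every feature.

\subsection{Potential-Based Algorithm and Regret}

We use the relaxation method of Rakhlin, Shamir and Sridharan~\cite{RSS} in the following form. A \emph{potential} for $\cC$ is a sequence $U_0,\dots,U_T$, where $U_t$ is a real function of $(x_i,z_i,g_i)_{i\le t}$ and $g_i\in[-1,1]$, such that
\begin{enumerate}
\item[(P1)] $U_t$ is convex in $g_t$;
\item[(P2)] $\frac12(U_t^++U_t^-)\le U_{t-1}$, where $U_t^\pm$ denotes $U_t$ at $g_t=\pm1$;
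\item[(P3)] $U_T\ge\sup_{h\in\cC}\sum_tg_th(x_t,z_t)$.
\end{enumerate}
We call the constant $U_0$ its \emph{value}. With $\ell'$ a subgradient in the first argument, the algorithm is
\begin{equation}\label{eq:alg}
\hat y_t=\tfrac12(U_t^+-U_t^-),\qquad g_t=-\ell'(\hat y_t,y_t)/G .
\end{equation}
For $\cF_\Lambda$, let $S_t=\sum_{i\le t}g_ix_i$, $S_{t,k}=\sum_{i\le t}g_i\zb_{ik}x_i$ and $\eta=\sqrt{2\log(2s)/(R^2T)}$. We take
\begin{equation}\label{eq:pot}
\begin{split}
\Phi_t&=s+\sum_{k=1}^d\bigl(\cosh(\eta\|S_{t,k}\|)-1\bigr),\\
U_t&=\Lambda\sqrt{\|S_t\|^2+(T-t)R^2}+\Lambda\gamma\Bigl(\frac{\log 2\Phi_t}{\eta}+\frac{\eta R^2(T-t)}2\Bigr).
\end{split}
\end{equation}
A round changes $S_t$ and at most $s$ of the vectors $S_{t,k}$, so it takes $O(sd)$ operations.

\begin{theorem}\label{thm:online}
(a) With the potential~\eqref{eq:pot}, algorithm~\eqref{eq:alg} satisfies, on every sequence,
\[
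\mathrm{Reg}_T(\cG)\le\mathrm{Reg}_T(\cF_\Lambda)\le G\Lambda R\bigl(1+\gamma\sqrt{2\log 2s}\bigr)\sqrt T .
\]
(b) There is a potential, not depending on $\cZ$, with which it satisfies
\[
\mathrm{Reg}_T(\cG_\rho)\le G\Lambda R\Bigl(1+\frac{19\,\gamma\sqrt{\gamma^2+\log 2s}}{(1-\rho)^2}\Bigr)\sqrt T .
\]
\end{theorem}

By Proposition~\ref{prop:lower}, part (a) is optimal up to a universal constant once $T\ge\log_2 2s$. Part (b) is optimal in the range of case (ii), up to a factor depending only on $\rho$. Its potential is an explicit integral, which we do not know how to evaluate in polynomial time.

In the setting of Section~\ref{sec:lowrank}, part (b) gives regret
\[
O\bigl(G\Lambda R\,\mu^{-4}\sqrt{r(r+\log 2s)\,T}\bigr)
\]
against the best linear predictor on the complete data. The bound of~\cite[Theorem~3]{HLM} carries a factor $d^{\Theta(\mu^{-1}\log T)}$, although the algorithm there has efficient updates.

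\section{Batch Imputation-Based Algorithm}\label{sec:batch}

We now return to the joint ridge regression problem of~\cite{RAB},\footnote{We normalize the penalty as $\lambda\|w\|^2$, which corresponds to the dual program and the bound stated there.}
\begin{equation}\label{eq:primal}
\mathrm{OPT}=\min_{w,\ \|M\|_F\le\gamma}\ \lambda\|w\|^2+\widehat\cL(h^1_{w,M}).
\end{equation}

\subsection{Trace-Constrained Imputed Ridge Regression (TIRR)}

IRR replaces each product $m_km_k^\top$ in the Gram matrix of the imputed data by a new variable $N_k$. This gives the kernel
\[
k_{MN}\bigl((x,z),(x',z')\bigr)=x^\top x'+x^\top M\Zb x'+x^\top\Zb'M^\top x'+\sum_{k=1}^d\zb_k\zb'_k\,x^\top N_kx',
\]
whose matrix $K_{MN}$ on the sample is affine in $(M,N)$. IRR constrains the variables by $\|M\|_F\le\gamma$, $\sum_k\|N_k\|_F^2\le\gamma^4$ and $K_{MN}\succeq0$. This allows $\sum_k\Tr N_k$ to reach $\gamma^2\sqrt d$ even with rank-one $N_k$, whereas $\sum_k\Tr(m_km_k^\top)\le\gamma^2$. We retain the trace bound, and tie $N_k$ to $m_k$ by the standard semidefinite lifting. With $\mathbf y=(y_1,\dots,y_T)^\top$, the program is
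\begin{equation}\label{eq:tirr}
\min_{t,M,N}\ t\quad\text{s.t.}\quad
\begin{bmatrix}K_{MN}+\lambda TI&\mathbf y\\ \mathbf y^\top&t\end{bmatrix}\succeq0,\quad
\begin{bmatrix}N_k&m_k\\ m_k^\top&1\end{bmatrix}\succeq0\ \ \forall k,\quad
\sum_k\Tr N_k\le\gamma^2 .
\end{equation}
As in IRR, an optimal solution yields the predictor
\begin{equation}\label{eq:pred}
\hat h(x,z)=\sum_{i=1}^T\alpha_i\,k_{MN}\bigl((x_i,z_i),(x,z)\bigr)
\end{equation}
with $\alpha=(K_{MN}+\lambda TI)^{-1}\mathbf y$.

\begin{proposition}\label{prop:relax}
Every feasible point of~\eqref{eq:tirr} is feasible for IRR. The optimal value $t^*$ satisfies $\widehat\cL(\hat h)\le\lambda t^*\le\mathrm{OPT}$. Moreover, on every sample, $\hat h\in\cF_{\Lambda_\lambda}$ with
\[
\Lambda_\lambda=\min\Bigl\{\frac B{2\sqrt\lambda},\ \frac{BR\sqrt{1+\gamma^2}}\lambda\Bigr\}.
\]
\end{proposition}

\subsection{Theoretical analysis of TIRR}

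The class $\cF_{\Lambda_\lambda}$ does not depend on the sample, so it suffices to bound its complexity. For this class the average number of missing features can replace the maximum. Let $\bar s=\max\{1,\E\sum_k\zb_k\}\le s$.

\begin{theorem}\label{thm:batch}
For every distribution of instances and every $T\ge1$,
\begin{align*}
\text{(a)}\qquad&\Rad_T(\cG)\le\Rad_T(\cF_\Lambda)\le\bigl(1+\gamma\sqrt{2\log 2\bar s}\bigr)\frac{\Lambda R}{\sqrt T},\\
\text{(b)}\qquad&\Rad_T(\cG_\rho)\le\Bigl(1+\frac{19\,\gamma\sqrt{\gamma^2+\log 2s}}{(1-\rho)^2}\Bigr)\frac{\Lambda R}{\sqrt T}.
\end{align*}
\end{theorem}

Taking $\Lambda=\Lambda_\lambda$ gives~\eqref{eq:new}. For $d\ge5$ this is smaller than~\eqref{eq:old} at all values of the other parameters. By Proposition~\ref{prop:lower}(i), no class containing $\cG$ improves on (a) by more than a constant in the worst case. Risk bounds follow for the predictor $[h]_B$ obtained by clipping $h$ to $[-B,B]$.

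\begin{corollary}\label{cor:risk}
With probability at least $1-\delta$, the TIRR predictor satisfies
\[
\cL([\hat h]_B)\le\widehat\cL(\hat h)+\bigl(1+\gamma\sqrt{2\log 2\bar s}\bigr)\frac{8B\Lambda_\lambda R}{\sqrt T}+4B^2\sqrt{\frac{\log(1/\delta)}{2T}} .
\]
If $\tilde h$ minimizes $\widehat\cL$ over $\cF_\Lambda$, which is also a convex program, then
\[
\E\,\cL([\tilde h]_B)-\inf_{h\in\cG}\cL(h)\le\bigl(1+\gamma\sqrt{2\log 2\bar s}\bigr)\frac{8B\Lambda R}{\sqrt T}.
\]
\end{corollary}

Two questions remain: whether a finer analysis of $\cH$ would have sufficed, and whether the curvature of the squared loss permits a faster rate in high dimension. Both answers are negative. Recall that $\cH$ consists of the functions~\eqref{eq:pred}, built on the sample, with $\|\alpha\|\le B/(\lambda\sqrt T)$, $\|M\|_F\le\gamma$ and $\sum_k\|N_k\|_F^2\le\gamma^4$.

\begin{proposition}\label{prop:tight}
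(a) For $s=d\ge2$ there is a distribution with
\[
\Rad_T(\cH)\ge\frac{\gamma^2BR^2}{8\lambda}\sqrt{\frac{d-1}T}.
\]
(b) Let $B=\Lambda R\gamma$, $256\le s\le d$ and $\log_2s\le T\le s$. For every estimator $\hat f$ there is a distribution, with at most $s$ missing features per example, such that
\[
\E\,\cL(\hat f)-\inf_{h\in\cG}\cL(h)\ge\frac{B\Lambda R\gamma}{48}\sqrt{\frac{\lfloor\frac14\log_2s\rfloor}T}.
\]
\end{proposition}

For $\gamma\ge1$, part (b) matches the second bound of Corollary~\ref{cor:risk} up to a constant.

\section{Conclusion}

Learning one pass of linear imputation multiplies the complexity of linear prediction by $\Theta(1+\gamma\sqrt{\log 2s})$. This holds for i.i.d.\ and adversarial data alike, and efficient algorithms attain it in both cases. Iterating a contractive rule to convergence leaves the dependence on $s$ and $T$ unchanged. For iterated rules we have not settled the computational cost, the best dependence on $1-\rho$, or the dependence on $\gamma$ when $\gamma^2$ is much larger than $\log 2s$.

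\begin{thebibliography}{99}\small
\bibitem{AA} I.~Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580, 2025.
\bibitem{Ayme} A.~Ayme, C.~Boyer, A.~Dieuleveut and E.~Scornet. Minimax rate of consistency for linear models with missing values. arXiv:2202.01463, 2022.
\bibitem{BDP} D.~Bertsimas, A.~Delarue and J.~Pauphilet. Adaptive optimization for prediction with missing data. arXiv:2402.01543, 2024.
\bibitem{CMR} C.~Cortes, M.~Mohri and A.~Rostamizadeh. Generalization bounds for learning kernels. \emph{ICML}, 2010.
\bibitem{DG} A.~Daniely and E.~Granot. Generalization bounds for neural networks via approximate description length. \emph{NeurIPS}, 2019.
\bibitem{GRS} N.~Golowich, A.~Rakhlin and O.~Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{HLM} E.~Hazan, R.~Livni and Y.~Mansour. Classification with low rank and missing data. \emph{ICML}, 2015. arXiv:1501.03273.
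\bibitem{KST} S.~Kakade, S.~Shalev-Shwartz and A.~Tewari. Regularization techniques for learning with matrices. \emph{JMLR}, 13, 2012.
\bibitem{NeuMiss} M.~Le~Morvan, J.~Josse, T.~Moreau, E.~Scornet and G.~Varoquaux. NeuMiss networks: differentiable programming for supervised learning with missing values. \emph{NeurIPS}, 2020.
\bibitem{LeMorvan} M.~Le~Morvan, N.~Prost, J.~Josse, E.~Scornet and G.~Varoquaux. Linear predictor on linearly-generated data with missing values: non consistency and solutions. \emph{AISTATS}, 2020.
\bibitem{MP} A.~Maurer and M.~Pontil. Structured sparsity and generalization. \emph{JMLR}, 13, 2012.
\bibitem{McA} D.~McAllester. A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118, 2013.
\bibitem{MRT} M.~Mohri, A.~Rostamizadeh and A.~Talwalkar. \emph{Foundations of Machine Learning}. 2nd ed., MIT Press, 2018.
\bibitem{Pin} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann.\ Probab.}, 22, 1994.
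\bibitem{RSS} A.~Rakhlin, O.~Shamir and K.~Sridharan. Relax and randomize: from value to algorithms. \emph{NIPS}, 2012.
\bibitem{RAB} A.~Rostamizadeh, A.~Agarwal and P.~Bartlett. Learning with missing features. \emph{UAI}, 2011. arXiv:1104.0729.
\bibitem{Zhi} N.~Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.
\bibitem{FO} A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:lower}}

We use the usual shattering argument. Suppose that $\cC$ realizes every $\{0,b\}$-valued function on some $n\le T$ instances, and draw instances uniformly from these. Let $Y_j$ be the sum of the signs $\sigma_t$ over the rounds that show instance $j$. With $\mu=T/n\ge1$ we have $\E Y_j^2=\mu$ and $\E Y_j^4\le\mu+3\mu^2\le4\mu^2$. H\"older's inequality gives $\E|Y_j|\ge(\E Y_j^2)^{3/2}/(\E Y_j^4)^{1/2}\ge\sqrt\mu/2$. Maximizing over the $\{0,b\}$-valued functions,
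\begin{equation}\label{eq:shatter}
\E\max_h\sum_t\sigma_th(x_t,z_t)=b\sum_j\E(Y_j)_+\ge\tfrac b4\sqrt{nT}.
\end{equation}
Now set $y_t=b(1+\sigma_t)/2$. Any learner has expected absolute loss at least $b/2$ per round, while such an $h$ has loss $b/2-\sigma_t(h(x_t,z_t)-b/2)$. So~\eqref{eq:shatter} also bounds the expected regret from below.

The single fully observed instance $Re_1$ is shattered with $b=\Lambda R$ and $M=0$. This gives the bound $\Lambda R\sqrt T/4$. It remains to find a shattered set with $b\sqrt n\ge c'\Lambda R\gamma\sqrt{\log 2s}$, since the larger of two bounds is at least their mean.

\paragraph{Case (i).} Let $q=\max\{1,\lfloor\log_2s\rfloor\}$, so that $\frac13\log 2s\le q\le T$. Index $2^q\le d$ coordinates by the subsets of $[q]$. Instance $j\in[q]$ has $x=Re_\emptyset$, and its missing coordinates are the $2^{q-1}\le s$ subsets containing $j$. For $J\ne\emptyset$, the choice $w=\Lambda e_J$, $M^\top=\gamma e_Je_\emptyset^\top$ predicts $\Lambda R\gamma\,\mathbf 1[j\in J]$. For $J=\emptyset$ take $w=0$. Thus $n=q$ and $b=\Lambda R\gamma$.

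\paragraph{Case (ii).} If $\gamma\le1$ or $s<1024$, then $\gamma<3$. The previous construction with $\gamma/6$ in place of $\gamma$ then has $\|M\|\le\frac12$ and suffices.

Otherwise, let $r$ be a power of two with $\gamma^2<r\le2\gamma^2$, and let $q=\lfloor\frac12\log_2s\rfloor$. Then $r\le2\log 2s\le\sqrt s/2$. We use $r$ input coordinates $a\in[r]$, middle coordinates $(a,J)$ with $J\subseteq[q]$, and $2r$ output coordinates. Their number is $r(2^q+3)\le s$. Let $v_1,\dots,v_r$ be distinct non-constant rows of a Sylvester--Hadamard matrix on the output coordinates, scaled to unit norm. Each has exactly $r$ positive entries.

Instance $(a,j)\in[r]\times[q]$ has $x=Re_a$. Its missing coordinates are the $(a,J)$ with $j\in J$ and the outputs where $v_a$ is positive. Given $J_1,\dots,J_r\subseteq[q]$, let $w$ equal $\Lambda/\sqrt{2r}$ on the outputs and zero elsewhere, and let
\[
M^\top=\frac12\sum_{a=1}^r\bigl(e_{(a,J_a)}e_a^\top+v_ae_{(a,J_a)}^\top\bigr).
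\]
The matrix $2M^\top$ is a partial isometry of rank $2r$, so $\|M\|=\frac12$ and $\|M\|_F^2=r/2\le\gamma^2$. For every $L\ge2$, only the term $l=2$ contributes to $h^L_{w,M}$, and on instance $(a,j)$ it equals $\frac18\Lambda R\,\mathbf 1[j\in J_a]$. Thus $b=\Lambda R/8$ and $n=rq$, where $\frac13\gamma^2\log 2s\le rq\le(\log_22s)^2\le T$. \qed

\section{Proof of Theorem~\ref{thm:online}}\label{app:online}

\begin{lemma}\label{lem:pot}
If a symmetric class $\cC$ has a potential of value $U_0$, then algorithm~\eqref{eq:alg} has $\mathrm{Reg}_T(\cC)\le GU_0$. Also $\Rad_T(\cC)\le U_0/T$.
\end{lemma}
\begin{proof}
By (P1) and (P2), $U_t\le\frac{1+g_t}2U_t^++\frac{1-g_t}2U_t^-\le U_{t-1}+g_t\hat y_t$. Convexity of the loss and (P3) now give
\[
\mathrm{Reg}_T(\cC)\le G\sup_{h\in\cC}\sum_tg_t\bigl(h(x_t,z_t)-\hat y_t\bigr)\le G\Bigl(U_T-\sum_tg_t\hat y_t\Bigr)\le GU_0 .
\]
For the second claim, fix the sample and put $g_t=\sigma_t$. Then (P2) gives $\E_\sigma U_T\le U_0$, and (P3) concludes.
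\end{proof}

A sum of potentials is a potential for the sum of their classes. We may therefore treat the terms of a hypothesis separately.

\subsection{One pass}

The first summand of $U_t$ in~\eqref{eq:pot} is a potential for $\{w^\top x:\|w\|\le\Lambda\}$, of value $\Lambda R\sqrt T$. Indeed, it is a norm of an affine function of $g_t$, it satisfies (P2) by concavity of the square root, and it ends at $\Lambda\|S_T\|$.

For the second summand we need an inequality that underlies Pinelis's martingale bounds~\cite{Pin}: for all vectors $a,b$,
\begin{equation}\label{eq:cosh}
\tfrac12\bigl(\cosh\|a+b\|+\cosh\|a-b\|\bigr)\le\cosh\|a\|\cosh\|b\|\le e^{\|b\|^2/2}\cosh\|a\| .
\end{equation}
To see it, note that $u\mapsto\cosh\sqrt u$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. For fixed norms the left side therefore increases with $|a^\top b|$. For parallel vectors it equals the middle expression.

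Since at most $s$ features are missing, we can write
\[
\Phi_t=c_t+\sum_{k:\zb_{tk}=1}\cosh\bigl(\eta\|S_{t-1,k}+g_tx_t\|\bigr),
\]
where $c_t\ge0$ does not depend on $g_t$. At $g_t=0$ this equals $\Phi_{t-1}$. Each hyperbolic cosine is log-convex in $g_t$, hence so is $\Phi_t$, which proves (P1). By~\eqref{eq:cosh}, $\frac12(\Phi_t^++\Phi_t^-)\le e^{\eta^2R^2/2}\Phi_{t-1}$, and concavity of the logarithm proves (P2). As $s\ge1$, we have $2\Phi_T\ge\exp(\eta\max_k\|S_{T,k}\|)$. This proves (P3), because
\[
\sup_{\sum_k\|u_k\|\le\Lambda\gamma}\ \sum_tg_t\sum_k\zb_{tk}u_k^\top x_t=\Lambda\gamma\max_k\|S_{T,k}\| .
\]
Finally $\Phi_0=s$, so the value is $\Lambda\gamma R\sqrt{2T\log 2s}$. Part (a) follows from Lemma~\ref{lem:pot}.

\subsection{A random representation of $l$ passes}

We write the $l$th term of a hypothesis as the mean of a random function. Its law must be close to one fixed prior, and its second moment must not grow with $l$. Gaussian noise on all missing coordinates would inflate the second moment by powers of $s$. We avoid this by keeping only a small random set of coordinates in each pass.

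\begin{lemma}\label{lem:rep}
Let $l\ge2$ and $r\ge1$. There are functions $F_\theta(x,z)$ and a distribution $P$ of $\theta$, depending only on $l,r,s,d$, with the following property. For all $\|w\|\le1$ and $\|A\|_F^2\le r$ there is a distribution $Q$ with
\[
\KL(Q\|P)\le3l^2r(r+\log 2s)
\]
such that, whenever $\|x\|\le1$, $\sum_k\zb_k\le s$ and $\|\Zb A\|\le1$,
\[
\E_QF_\theta(x,z)=w^\top(\Zb A)^lx,\qquad\E_QF_\theta(x,z)^2\le12 .
\]
\end{lemma}

\begin{proof}
Put $m=lr\ge2$, $\tau^2=1/(4m)$ and $p=1/(2s)$. The parameter $\theta$ consists of diagonal $0/1$ matrices $\Xi_1,\dots,\Xi_l$, matrices $W_1,\dots,W_l\in\R^{d\times d}$ and a vector $v\in\R^d$. Define
\[
u_0=x,\qquad u_j=\Zb\,\Xi_jW_ju_{j-1},\qquad F_\theta(x,z)=v^\top u_l .
\]
Under $P$ all entries are independent. The diagonal entries of the $\Xi_j$ are Bernoulli$(p)$, and the entries of the $W_j$ and $v$ are $N(0,\tau^2)$.

To define $Q$, let
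\[
\pi_k=\min\bigl\{1,\ \max\{p,\ w_k^2+l\|Ae_k\|^2\}\bigr\}.
\]
These probabilities satisfy
\begin{equation}\label{eq:pi}
\sum_{k:\pi_k>p}\pi_k\le1+m,\qquad
\sum_k\zb_k\pi_k\le\tfrac32+m\le2m,\qquad
\Bigl(\frac1{\pi_k}-1\Bigr)\bigl(w_k^2+l\|Ae_k\|^2\bigr)\le1 .
\end{equation}
Under $Q$, draw the entries $[\Xi_j]_{kk}$ independently from Bernoulli$(\pi_k)$. Put $D_0=I$ and $D_j=\Xi_j\diag(\pi)^{-1/2}$, so that $\E D_j^2=I$. Then set
\[
W_j=D_jAD_{j-1}+\tau\Gamma_j,\qquad v=D_lw+\tau\zeta,
\]
where the $\Gamma_j$ and $\zeta$ have independent standard Gaussian entries, independent of the $\Xi_j$. Note that $Q$ does not depend on $(x,z)$.

\emph{Divergence.} The divergence of Bernoulli$(\pi_k)$ from Bernoulli$(p)$ is zero if $\pi_k=p$, and at most $\pi_k\log(1/p)$ if $\pi_k>p$. By independence, $\E\|D_jAD_{j-1}\|_F^2=\|A\|_F^2$, and likewise $\E\|D_lw\|^2=\|w\|^2$. The chain rule and $1+m\le3m/2$ give
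\[
\KL(Q\|P)\le l(1+m)\log 2s+\frac{1+lr}{2\tau^2}\le\tfrac32lm\log 2s+3m^2\le3l^2r(r+\log 2s).
\]

\emph{Mean.} Let $b_j=\Zb AD_ju_j$. Diagonal matrices commute and $\Xi_jD_j=D_j$, so
\begin{equation}\label{eq:rec}
u_j=D_jb_{j-1}+\tau\Zb\,\Xi_j\Gamma_ju_{j-1},\qquad
D_ju_j=D_j^2b_{j-1}+\tau\Zb D_j\Gamma_ju_{j-1}.
\end{equation}
Let $\E_j$ denote expectation over $(\Xi_j,\Gamma_j)$, a pair independent of $(u_{j-1},b_{j-1})$. Then $\E_j[D_ju_j]=b_{j-1}$ and $\E_jb_j=\Zb Ab_{j-1}$. Since $b_0=\Zb Ax$, we get $\E F_\theta=w^\top\E b_{l-1}=w^\top(\Zb A)^lx$.

\emph{Second moment.} Given $u_{j-1}$, the vector $\Gamma_ju_{j-1}$ is $N(0,\|u_{j-1}\|^2I)$. The diagonal entries of $D_j^2$ are independent, with mean $1$ and variance $1/\pi_k-1$. Hence, for any fixed matrix $C$, \eqref{eq:rec} gives
\begin{equation}\label{eq:second}
\E_j\|CD_ju_j\|^2=\|Cb_{j-1}\|^2+\sum_k\Bigl(\frac1{\pi_k}-1\Bigr)\|Ce_k\|^2[b_{j-1}]_k^2+\tau^2\|C\Zb\|_F^2\|u_{j-1}\|^2 .
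\end{equation}
Write $a_j=\E\|b_j\|^2$ and $n_j=\E\|u_j\|^2$, so that $a_0,n_0\le1$. Apply~\eqref{eq:second} with $C=\Zb A$, using $\|C\|\le1$, \eqref{eq:pi} and $\tau^2r=1/(4l)$. Together with the first identity in~\eqref{eq:rec}, this yields
\[
a_j\le\Bigl(1+\frac1l\Bigr)a_{j-1}+\frac{n_{j-1}}{4l},\qquad
n_j=a_{j-1}+\tau^2\Bigl(\sum_k\zb_k\pi_k\Bigr)n_{j-1}\le a_{j-1}+\frac{n_{j-1}}2 .
\]
By induction, $a_j\le\beta^j$ and $n_j\le2\beta^j$, where $\beta=1+3/(2l)$. Finally, \eqref{eq:second} with $C=w^\top$ and the bound $\tau^2\le1/8$ give
\[
\E F_\theta^2=\E(w^\top D_lu_l)^2+\tau^2n_l\le2a_{l-1}+\tau^2(n_{l-1}+n_l)\le\tfrac52\beta^l\le\tfrac52e^{3/2}<12 .\qedhere
\]
\end{proof}

\subsection{Summing over the passes}

We may assume $\rho\le\gamma$. Otherwise, replacing $\rho$ by $\gamma$ leaves the class unchanged and lowers the claimed bound. Fix $l\ge2$, put $r=\gamma^2/\rho^2\ge1$ and $\kappa=3l^2r(r+\log 2s)$, and take $F_\theta$ and $P$ from Lemma~\ref{lem:rep}. With $F_i=F_\theta(x_i/R,z_i)$ and $\eta_l=\sqrt{\kappa/(6T)}$, define
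\[
U^{(l)}_t=\Lambda R\rho^l\Bigl[\frac1{\eta_l}\log\E_P\exp\Bigl(\sum_{i\le t}\bigl(\eta_lg_iF_i-\tfrac12\eta_l^2F_i^2\bigr)\Bigr)+\frac\kappa{\eta_l}+6\eta_lT\Bigr].
\]
The exponent is at most $t/2$, so this is finite. We claim that it is a potential for the functions $w^\top(\Zb M^\top)^lx$, with $(w,M)$ as in $\cG_\rho$.

Property (P1) is the convexity of a log-Laplace transform. Property (P2) follows from concavity of the logarithm and $\cosh a\le e^{a^2/2}$. For (P3), let $Q$ be the distribution given by Lemma~\ref{lem:rep} for $w/\Lambda$ and $A=M^\top/\rho$. The Donsker--Varadhan inequality states that $\log\E_Pe^X\ge\E_QX-\KL(Q\|P)$ for $Q$-integrable $X$. It gives
\[
U_T^{(l)}\ge\Lambda R\rho^l\Bigl[\sum_tg_t\E_QF_t-\frac{\eta_l}2\sum_t\E_QF_t^2+6\eta_lT\Bigr]\ge\sum_tg_t\,w^\top(\Zb_tM^\top)^lx_t ,
\]
which proves the claim. The value is
\[
U_0^{(l)}=\Lambda R\rho^l\sqrt{24\kappa T}\le6\sqrt2\;l\rho^{l-2}\,\Lambda R\,\gamma\sqrt{(\gamma^2+\log 2s)T}.
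\]

Add the potential~\eqref{eq:pot}, which covers the terms $l=0,1$, the potentials $U^{(2)},\dots,U^{(L_0)}$, and the constant $T\Lambda R\rho^{L_0+1}/(1-\rho)$. The constant covers all terms beyond $L_0$, since the $l$th term is at most $\Lambda R\rho^l$ in absolute value. Each $U_T^{(l)}$ is nonnegative, as $w=0$ is allowed, so hypotheses with $L<L_0$ are covered too. The sum is therefore a potential for $\cG_\rho$. Since $\sum_{l\ge2}l\rho^{l-2}\le2/(1-\rho)^2$, its value is at most
\[
\Lambda R\sqrt T\Bigl(1+\frac{13\sqrt2\,\gamma\sqrt{\gamma^2+\log 2s}}{(1-\rho)^2}\Bigr)+\frac{T\Lambda R\rho^{L_0+1}}{1-\rho}.
\]
As $13\sqrt2<19$, a large enough $L_0$ and Lemma~\ref{lem:pot} prove part (b). \qed

\section{Proof of Proposition~\ref{prop:relax}}

Let $(t,M,N)$ be feasible for~\eqref{eq:tirr}. By Schur complements, $\Delta_k=N_k-m_km_k^\top\succeq0$. Hence $\|M\|_F^2\le\sum_k\Tr N_k\le\gamma^2$ and $\sum_k\|N_k\|_F^2\le\sum_k(\Tr N_k)^2\le\gamma^4$. Expanding the inner product shows that $k_{MN}$ has the feature map
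\[
\psi(x,z)=\bigl(x+\Zb M^\top x,\ \zb_1\Delta_1^{1/2}x,\ \dots,\ \zb_d\Delta_d^{1/2}x\bigr).
\]
Thus $K=K_{MN}\succeq0$, and the point is feasible for IRR.

For given $(M,N)$, the smallest feasible $t$ is $\mathbf y^\top(K+\lambda TI)^{-1}\mathbf y$. The ridge regression identity reads
\[
\lambda\,\mathbf y^\top(K+\lambda TI)^{-1}\mathbf y=\min_\vartheta\ \lambda\|\vartheta\|^2+\frac1T\sum_i\bigl(y_i-\vartheta^\top\psi(x_i,z_i)\bigr)^2 .
\]
The minimizer is $\vartheta=\sum_i\alpha_i\psi(x_i,z_i)$. At the optimum of~\eqref{eq:tirr} we have $\hat h=\vartheta^\top\psi$, so $\widehat\cL(\hat h)\le\lambda t^*$. For any $\|M\|_F\le\gamma$, the choice $N_k=m_km_k^\top$ is feasible and turns the right side into the minimum over $w$ in~\eqref{eq:primal}. So $\lambda t^*\le\mathrm{OPT}$.

Write $\vartheta=(w,v_1,\dots,v_d)$. Then $\hat h(x,z)=w^\top x+\sum_k\zb_ku_k^\top x$ with $u_k=w_km_k+\Delta_k^{1/2}v_k$. The matrix $[\,m_k\ \ \Delta_k^{1/2}\,]$ has squared Frobenius norm $\Tr N_k$, so
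\[
\sum_k\|u_k\|\le\sum_k\sqrt{\Tr N_k}\,\sqrt{w_k^2+\|v_k\|^2}\le\gamma\|\vartheta\| .
\]
As $\|w\|\le\|\vartheta\|$, it remains to show $\|\vartheta\|\le\Lambda_\lambda$. Since $\Zb x=0$,
\[
\|\psi(x,z)\|^2=\|x\|^2+\sum_k\zb_k\,x^\top N_kx\le R^2(1+\gamma^2).
\]
Every eigenvalue $\nu$ of $K$ therefore lies in $[0,TR^2(1+\gamma^2)]$. Using $\nu/(\nu+\lambda T)^2\le\min\{1/(4\lambda T),\ \nu/(\lambda T)^2\}$ and $\|\mathbf y\|^2\le TB^2$, we obtain
\[
\|\vartheta\|^2=\mathbf y^\top K(K+\lambda TI)^{-2}\mathbf y\le\Lambda_\lambda^2 ,
\]
as required. \qed

\section{Proofs of Theorem~\ref{thm:batch} and Corollary~\ref{cor:risk}}

Part (b) of the theorem follows from Lemma~\ref{lem:pot} and the potential of Appendix~\ref{app:online}.

For part (a), let $V_k=\sum_t\sigma_t\zb_{tk}x_t$ and $Y=\max_k\|V_k\|$. Then
\[
T\,\Rad_T(\cF_\Lambda)=\Lambda\,\E\Bigl\|\sum_t\sigma_tx_t\Bigr\|+\Lambda\gamma\,\E Y\le\Lambda R\sqrt T+\Lambda\gamma\,\E Y .
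\]
Fix $\eta>0$ and let $n_k=\sum_t\zb_{tk}\le T$. Iterating~\eqref{eq:cosh} and using convexity of the exponential,
\[
\E_\sigma\cosh(\eta\|V_k\|)-1\le e^{\eta^2R^2n_k/2}-1\le\frac{n_k}T\bigl(e^{\eta^2R^2T/2}-1\bigr).
\]
Sum over $k$ and average over the sample. With Jensen's inequality, this gives
\[
\tfrac12e^{\eta\E Y}\le\E\cosh(\eta Y)\le1+\bar s\bigl(e^{\eta^2R^2T/2}-1\bigr)\le\bar s\,e^{\eta^2R^2T/2}.
\]
Optimizing $\eta$ yields $\E Y\le R\sqrt{2T\log 2\bar s}$, which proves the theorem.

For the corollary we use the standard symmetrization and contraction bounds~\cite[Theorem~3.3, its proof, and Lemma~5.7]{MRT}. For a $G$-Lipschitz loss with values in $[0,b]$, they state that the supremum over $\cC$ of risk minus empirical risk has expectation at most $2G\Rad_T(\cC)$. With probability at least $1-\delta$, this supremum is at most $2G\Rad_T(\cC)+b\sqrt{\log(1/\delta)/(2T)}$.

Apply these bounds to the loss $([a]_B-y)^2$, for which $G=4B$ and $b=4B^2$. Clipping does not increase the empirical risk, so Proposition~\ref{prop:relax} gives the first claim. The second follows because $\E\widehat\cL(\tilde h)\le\inf_{h\in\cG}\cL(h)$. \qed

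\section{Proof of Proposition~\ref{prop:tight}}

\paragraph{Part (a).} Let $x=Re_1$, let feature $1$ always be observed, and let the other features be missing independently with probability $\frac12$. For $k\ge2$ put $n_k=\sum_t\zb_{tk}$ and $Y_k=\sum_t\sigma_t\zb_{tk}$. Choose $\alpha_i=B/(\lambda T)$, $M=0$, $N_1=0$ and
\[
N_k=\frac{\gamma^2}{\sqrt{d-1}}\mathbf 1[Y_k>0]\,e_1e_1^\top\qquad(k\ge2).
\]
This defines a member $h$ of $\cH$, and it also satisfies $K_{MN}\succeq0$. We have
\[
\sum_t\sigma_th(x_t,z_t)=\frac{BR^2}\lambda\Bigl(\sum_t\sigma_t+\frac{\gamma^2}{\sqrt{d-1}}\sum_{k\ge2}\frac{n_k}T(Y_k)_+\Bigr).
\]
Khintchine's inequality $\E_\sigma|Y_k|\ge\sqrt{n_k/2}$ gives $\E_\sigma(Y_k)_+\ge\sqrt{n_k/8}$. Jensen's inequality gives $\E n_k^{3/2}\ge(T/2)^{3/2}$. Each term $\frac{n_k}T(Y_k)_+$ thus has mean at least $\sqrt T/8$, and the claim follows.

\paragraph{Part (b).} We use Assouad's method. Let $q=\lfloor\frac14\log_2s\rfloor$ and $n=\lceil2\sqrt{T/q}\rceil\le3\sqrt{T/q}$. Use a coordinate $0$ and coordinates $(a,v)\in[n]\times\{\pm1\}^q$. Their number is at most $1+3s^{3/4}\le s$. Let $x=Re_0$. For each $a$, draw a uniform $j_a\in[q]$ and a uniform sign $\epsilon_a$, all independently. Coordinate $(a,v)$ is missing exactly when $\epsilon_av_{j_a}=1$, and no other coordinate is missing. The pattern determines every $(j_a,\epsilon_a)$, and the functions $\varphi_{aj}=\sqrt q\,\epsilon_a\mathbf 1[j_a=j]$ are orthonormal.

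For $\omega\in\{\pm1\}^{n\times q}$ with rows $\omega_a$, take
\[
w=\frac\Lambda{\sqrt{2n}}\sum_a\bigl(e_{(a,\omega_a)}-e_{(a,-\omega_a)}\bigr),\qquad
M^\top=\frac\gamma{\sqrt{2n}}\sum_a\bigl(e_{(a,\omega_a)}+e_{(a,-\omega_a)}\bigr)e_0^\top .
\]
The corresponding member of $\cG$ is
\[
h_\omega=\frac B{2n}\sum_a\epsilon_a\omega_{aj_a}=\frac B{2n\sqrt q}\sum_{a,j}\omega_{aj}\varphi_{aj},\qquad|h_\omega|\le\frac B2 .
\]
Let $y\in\{\pm B\}$ have conditional mean $h_\omega$, so that the excess risk of $\hat f$ is $\|\hat f-h_\omega\|_{L^2}^2$. Estimate $\omega_{aj}$ by the sign of $\langle\hat f,\varphi_{aj}\rangle$. By Bessel's inequality, the excess risk is at least $B^2/(4n^2q)$ times the number of wrong signs.

The conditional probability of $y=B$ lies in $[\frac14,\frac34]$. Flipping $\omega_{aj}$ changes it by $1/(2n)$ on an event of probability $1/q$, and not at all elsewhere. Bounding $\KL$ by $\chi^2$, the divergence between the two laws of the sample is at most
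\[
T\cdot\frac1q\cdot\frac{16}3\cdot\frac1{4n^2}\le\frac13 .
\]
By Pinsker's inequality their total variation distance is below $\frac12$. For uniform $\omega$, each sign is therefore wrong with probability at least $\frac14$. The average excess risk is at least
\[
\frac{nq}4\cdot\frac{B^2}{4n^2q}=\frac{B^2}{16n}\ge\frac{B^2}{48}\sqrt{\frac qT},
\]
and some $\omega$ attains at least the average. \qed

\end{document}
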